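\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Oblivious Transfer Capacity of Layered Erasure and Heavily Erased Noisy Channels with an Arbitrary Independent Wiretapper}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study 1-of-$N$ string oblivious transfer between honest-but-curious Alice and Bob over a finite memoryless broadcast channel whose outputs at Bob and at an eavesdropper Eve are independent given the input. Mishra, Dey, Prabhakaran and Diggavi found the capacities with and without collusion when both outputs come from binary erasure channels. We find both capacities for an arbitrary channel to Eve and a larger class of channels to Bob. The class contains every layered erasure channel, and every channel that erases with probability at least $1-1/N$, however noisy its other outputs are. In the latter case both capacities equal the secret key capacity, even if Eve's channel is better than Bob's. This condition is exact: for every channel to Bob with a smaller erasure probability, some eavesdropper forces both capacities strictly below the secret key capacity.
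\end{abstract}

\section{Introduction}

Two parties who do not trust each other can compute any function of their data securely once they have oblivious transfer (OT)~\cite{Kilian}. In 1-of-$N$ string OT, Bob obtains one of Alice's $N$ strings. He learns nothing about the others, and she does not learn which one he took. Noiseless communication cannot provide OT with unconditional security, but a noisy channel can~\cite{CK88}, and the best string length per channel use is called the OT capacity~\cite{NW,AC07}. Ahlswede and Csisz\'ar~\cite{AC07} determined the 1-of-2 capacity of erasure channels, and of generalized erasure channels (whose unerased outputs may be noisy) with erasure probability at least $1/2$. Shekofteh and Chou~\cite{SC} extend these results to several choices among $N$ strings.

Mishra, Dey, Prabhakaran and Diggavi~\cite{MDPD14} added an eavesdropper Eve, who may collude with one party (2-privacy) or with neither (1-privacy). They found both capacities when Bob and Eve listen through independent binary erasure channels (BECs). Their later paper~\cite{MDPD17} covers $N$ strings and gives bounds for degraded erasures and for malicious users. Pei, Kang and Liu~\cite{PKL} found the 1-private capacity for nonnegatively correlated binary erasures. All these exact results need erasure channels to both receivers. For noisier channels, \cite[Thm.~3]{PKL} gives a lower bound built from differences such as $I(X;Y)-I(X;Z)$, which gives nothing when Eve's channel is the better one in every state.

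We keep the two channels independent and the parties honest-but-curious, as in~\cite{MDPD14}, and let Eve's channel be any finite channel. Theorem~\ref{thm:main} gives both capacities whenever Bob's channel has a structure that we call a \emph{pivot}. Every BEC has one, so the theorems of~\cite{MDPD14} and their 1-of-$N$ versions are special cases. So do layered erasure channels, a standard model of fading~\cite{TY}, and generalized erasure channels with erasure probability at least $1-1/N$. Theorem~\ref{thm:iff} shows that the last of these are precisely the channels on which OT attains the secret key capacity against every independent eavesdropper.

Our protocol draws its keys from Bob's outputs, as in key agreement with public discussion~\cite{Maurer,AC93}. The closest earlier protocol is that of Koyama and Watanabe~\cite{KW}, in which Alice also decodes candidate sequences without learning which one Bob holds. They have no eavesdropper, and they rely on linear hashing and a shift symmetry. We need no symmetry, because Alice spends $o(n)$ public bits telling Bob how to imitate the messages he cannot compute. Key agreement was also used by Cascudo et al.~\cite{CDLR} to show that OT is feasible over elastic binary symmetric channels. Our converse extends the bound of Rao and Prabhakaran~\cite{RP} to the wiretapped setting, and Theorem~\ref{thm:iff} uses the auxiliary receiver idea of Gohari and Anantharam~\cite{GA}.

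Section~\ref{sec:def} contains the model and the results. The protocol is in Section~\ref{sec:ach} and the upper bounds are in Section~\ref{sec:conv}. Three supporting lemmas are proved in the appendices.

\section{Problem Definition and Statement of Results}
\label{sec:def}

All channel alphabets are finite, logarithms are to base 2, and $h_2$ is the binary entropy function. Fix $N\ge2$. Alice holds independent uniform $m$-bit strings $K=(K_1,\dots,K_N)$. Bob holds an independent uniform choice $C\in\{1,\dots,N\}$, and $K_{\overline C}$ denotes the list of the other $N-1$ strings. Alice can use a memoryless broadcast channel
\begin{equation}
p_{YZ|X}(y,z|x)=W(y|x)\,p_{Z|X}(z|x),
\label{eq:indep}
\end{equation}
which delivers $Y$ to Bob and $Z$ to the passive Eve.

\begin{definition}
In an \emph{$(m,n)$ protocol}, Alice and Bob have independent private randomness $M_A$ and $M_B$. Alice uses the broadcast channel $n$ times. Before, between and after these uses, the two exchange finitely many public messages of any length. Each channel input or message is a function of what its sender has seen so far. With $F$ denoting the public transcript, the final views are
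\begin{gather*}
V_A=(K,M_A,F),\qquad V_B=(C,M_B,Y^n,F),\\
V_E=(Z^n,F).
\end{gather*}
Bob outputs an estimate $\hat K$, a function of $V_B$.
\end{definition}

\begin{definition}
A rate $r$ is \emph{achievable with 2-privacy} if there are $(m,n)$ protocols with $m/n\to r$ and
\begin{align}
P[\hat K\ne K_C]&\to0,\label{eq:c1}\\
I(K_{\overline C};V_B,V_E)&\to0,\label{eq:c2}\\
I(C;V_A,V_E)&\to0,\label{eq:c3}\\
I(K,C;V_E)&\to0.\label{eq:c4}
\end{align}
It is \emph{achievable with 1-privacy} if this holds with $V_E$ deleted from \eqref{eq:c2} and \eqref{eq:c3}. The suprema of these rates are $C_{2P}$ and $C_{1P}$.
\end{definition}

For $N=2$ these are the definitions of~\cite{MDPD14}. We also write
\[
C_{SK}=\max_{p_X}I(X;Y|Z),
\]
which under \eqref{eq:indep} is the secret key capacity~\cite{AC93,Maurer}. An output $y$ is an \emph{erasure} if $W(y|x)$ does not depend on $x$, and $\epsilon(W)$ is the total probability of the erasures.

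\begin{definition}
A \emph{split} of $W$ is a function $\sigma:\mathcal Y\to[0,1]$ with $\sum_y\sigma(y)W(y|x)=1/N$ for every $x$. It defines two channels
\begin{align*}
W^+(y|x)&=N\sigma(y)W(y|x),\\
W^-(y|x)&=\tfrac{N}{N-1}(1-\sigma(y))W(y|x).
\end{align*}
A function $\phi$ on $\mathcal X$ is a \emph{pivot} for the split if the output of $W^+$ always determines $\phi(x)$, and $W^-(\cdot|x)$ depends on $x$ only through $\phi(x)$.
\end{definition}

In words, Bob can set aside a fraction $1/N$ of his outputs that tell him at least $\phi(X)$, while the rest tell him at most $\phi(X)$. We write $Y^+$ and $Y^-$ for the outputs of $W^+$ and $W^-$, and take $Y^+,Y^-,Z$ to be independent given $X$.

\begin{theorem}
\label{thm:main}
Suppose that $W$ has a split with a pivot. Then, for every $p_{Z|X}$ in \eqref{eq:indep},
\begin{align*}
C_{2P}&=\frac1N\max_{p_X}I(X;Y^+|Y^-,Z),\\
C_{1P}&=\frac1N\max_{p_X}\min\{I(X;Y^+|Y^-),\,I(X;Y^+|Z)\}.
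\end{align*}
\end{theorem}

\begin{corollary}
\label{cor}
The following hold for every $p_{Z|X}$ in \eqref{eq:indep}.

(a) If $\epsilon(W)\ge1-1/N$, then $C_{2P}=C_{1P}=C_{SK}$.

(b) If, for each input, Bob's output identifies it with probability at least $1/N$, then
\begin{align*}
C_{2P}&=\max_{p_X}\frac{H(X|Y,Z)}{N-1},\\
C_{1P}&=\max_{p_X}\min\Big\{\frac{H(X|Y)}{N-1},\frac{H(X|Z)}{N}\Big\}.
\end{align*}

(c) Let $W$ be a layered erasure channel: $X=(X_{(1)},\dots,X_{(q)})$, and Bob receives the first $D$ layers, where $D$ is independent of $X$. Put $p_j=P[D\ge j]$, $u_j=\min\{p_j,\frac{1-p_j}{N-1}\}$ and $v_j=\min\{p_j,\frac1N\}$. Then
\begin{align*}
C_{2P}&=\max_{p_X}\sum_j u_jH(X_{(j)}|X_{(<j)},Z),\\
C_{1P}&=\max_{p_X}\min\Big\{\sum_j u_jH(X_{(j)}|X_{(<j)}),\\
&\hspace{24mm}\sum_j v_jH(X_{(j)}|X_{(<j)},Z)\Big\}.
\end{align*}
\end{corollary}

\begin{theorem}
\label{thm:iff}
For every channel $W$, the following are equivalent in the model \eqref{eq:indep}:
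\begin{enumerate}
\item[(i)] $\epsilon(W)\ge1-1/N$;
\item[(ii)] $C_{2P}=C_{SK}$ for every $p_{Z|X}$;
\item[(iii)] $C_{1P}=C_{SK}$ for every $p_{Z|X}$.
\end{enumerate}
\end{theorem}

Three examples with $N=2$ relate these results to earlier ones.

\emph{Example 1.} Give Bob a BEC($\epsilon_1$) and Eve a BEC($\epsilon_2$). Part (c) with $q=1$ yields $C_{2P}=\epsilon_2\min\{\epsilon_1,1-\epsilon_1\}$ and $C_{1P}=\min\{\epsilon_1,\epsilon_2/2,\epsilon_2(1-\epsilon_1)\}$. These are Theorems 1 and 2 of~\cite{MDPD14}.

\emph{Example 2.} Let Bob's channel erase with probability $1/2$ and otherwise flip the input bit with probability $0.2$. Let Eve's channel never erase, and flip with probability $0.1$. By part (a),
\[
C_{2P}=C_{1P}=\tfrac12\big(h_2(0.26)-h_2(0.2)\big)\approx0.052.
\]
The lower bound of \cite[Thm.~3]{PKL} gives no positive rate here.

\emph{Example 3.} Take two binary layers with $p_1=3/4$ and $p_2=1/4$. Let Eve receive the whole input with probability $1/2$ and nothing otherwise. Then $C_{2P}=1/4$ and $C_{1P}=3/8$. The converse arguments of~\cite{MDPD14,PKL}, which use $I(X;Y|Z)$, $H(X|Y,Z)$, $H(X|Y)$ and $H(X|Z)/2$, give only $1/2$ in both cases.

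\section{Proof of Achievability}
\label{sec:ach}

In the erasure protocols of~\cite{AC07,MDPD14}, Bob assigns a set of positions to each string and gives his best positions to the string he wants. Alice derives a pad for each string from her inputs on its set. We keep the first step. When Bob's best outputs are noisy, however, pads derived from $X^n$ oblige Alice to send error correction, which helps Eve as well. We therefore derive the chosen pad from Bob's outputs, which Alice recovers from a hash that he sends.

The difficulty is that Bob must also send a hash for each unchosen set, where he has no outputs of $W^+$. A random string is a convincing substitute only while the hash is too short to decode. A longer random string fails to decode, and this reveals $C$. The two lengths differ by only $o(n)$ bits, so we cross the gap one bit at a time. For every set, Alice announces her conditional probability that the next hash bit is 1. Bob answers truthfully for his chosen set, and for the others he samples a bit with the announced probability. Alice ends up decoding $N$ sequences with the right joint law, of which only one was ever received. Her announcements leak $o(n)$ bits, which privacy amplification removes.

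We use the following standard form of the leftover hash lemma (see~\cite{TW}), proved for completeness in Appendix~\ref{app:hash}. Distance always means total variation distance.

\begin{lemma}
\label{lem:hash}
Let $T,U,G$ be finite random variables, where $G$ takes at most $2^s$ values. Let $g$ be an independent, uniformly random function from the alphabet of $T$ to $\{0,1\}^k$. For every $\lambda$, replacing $g(T)$ by an independent uniform string moves the law of $(g(T),g,U,G)$ by a distance of at most
\[
P[-\log p(T|U)<\lambda]+2^{(k+s-\lambda)/2}.
\]
\end{lemma}

\subsection{A protocol for both notions of privacy}

Fix $p_X$, a rate $r$ and a split $\sigma$. No pivot is needed in this section. Put $m=\lfloor nr\rfloor$, $\mu=H(Y^+|X)/N$ and
\[
a=\max\{0,\lfloor n\mu-2n^{2/3}\rfloor\},\qquad b=\lceil n\mu+2n^{2/3}\rceil.
\]
Let $\mathcal T=(\mathcal Y\cup\{*\})^n$. Given inputs $X^n$ and labels $L^n\in\{1,\dots,N\}^n$, let $w_c$ be the product law on $\mathcal T$ whose $i$th coordinate has law $W^+(\cdot|X_i)$ if $L_i=c$, and equals $*$ otherwise.

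\begin{protocol}
\label{prot}
\begin{enumerate}
\item \textbf{Alice} transmits $X^n$, i.i.d.\ with law $p_X$. She publishes independent uniformly random functions $f=(f_1,\dots,f_b):\mathcal T\to\{0,1\}^b$ and $g_1,\dots,g_N:\mathcal T\to\{0,1\}^m$.

\item \textbf{Bob}, independently for each $i$, sets $L_i=C$ with probability $\sigma(Y_i)$, and otherwise draws $L_i$ uniformly from the other $N-1$ labels. He publishes $L^n$. He forms $T_C\in\mathcal T$, whose $i$th coordinate is $Y_i$ if $L_i=C$ and $*$ otherwise.

\item \textbf{Bob} publishes bits $B_{c,j}$ for all $c$ and all $j\le a$. He takes $B_{C,j}=f_j(T_C)$, and independent fair bits for $c\ne C$.

\item For $j=a+1,\dots,b$ in turn, the parties do the following.

\textbf{Alice} computes, for each $c$ and with $T\sim w_c$,
\[
\pi_{c,j}=P[f_j(T)=1\mid f_k(T)=B_{c,k}\text{ for all }k<j],
\]
taking $1/2$ if the condition has probability zero. She publishes $\tilde\pi_{c,j}$, which is $\pi_{c,j}$ rounded down to a multiple of $n^{-4}$.

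\textbf{Bob} publishes $B_{1,j},\dots,B_{N,j}$. He takes $B_{C,j}=f_j(T_C)$, and fresh Bernoulli($\tilde\pi_{c,j}$) bits for $c\ne C$.

\item \textbf{Alice} finds, for each $c$, a sequence $\hat T_c$ maximizing $w_c(t)$ subject to $f(t)=B_c:=(B_{c,1},\dots,B_{c,b})$. She uses a fixed rule for ties and for an empty search. She publishes $K_c\oplus g_c(\hat T_c)$ for every $c$.

\item \textbf{Bob} decrypts ciphertext $C$ with the pad $g_C(T_C)$.
\end{enumerate}
\end{protocol}

Let $\Pi$ be the list of all $\tilde\pi_{c,j}$. It can be written with $O(n^{2/3}\log n)$ bits.

\subsection{Analysis of the protocol}

Given $C$ and $X_i=x$, the probability that $(L_i,Y_i)=(l,y)$ is $W^+(y|x)/N$ if $l=C$, and $W^-(y|x)/N$ otherwise. We may therefore generate the variables as follows. Draw $(X_i,Y_i^+,Y_i^-,Z_i)$ i.i.d., and draw independent uniform labels $L_i$, all independently of $(K,C)$. Put $Y_i=Y_i^+$ if $L_i=C$, and $Y_i=Y_i^-$ otherwise. For \emph{every} $c$, let $T_c$ have $i$th coordinate $Y_i^+$ if $L_i=c$, and $*$ otherwise. For $c=C$ this is Bob's sequence.

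In the \emph{ideal experiment}, $B_c=f(T_c)$ for every $c$, the list $\Pi$ is computed as in step 4, and the pads are $g_c(T_c)$.

\begin{lemma}
\label{lem:ideal}
The laws of $(K,C,X^n,Y^n,Z^n,F)$ in Protocol~\ref{prot} and in the ideal experiment are at distance $O(n^{-3})$.
\end{lemma}

\begin{IEEEproof}
The variable $-\log w_c(T_c)$ is a sum of $n$ bounded i.i.d.\ terms of mean $\mu$. By Hoeffding's inequality,
\begin{equation}
P\big[\,|{-\log w_c(T_c)}-n\mu|>n^{2/3}\big]\le e^{-\Omega(n^{1/3})}.
\label{eq:hoef}
\end{equation}

Condition on $(K,C,X^n,Y^n,Z^n,L^n)$ and the random functions. The string $B_C$ is the same in both experiments. In each experiment the strings $B_c$, $c\ne C$, are conditionally independent, so we compare them one at a time.

In the ideal experiment, $T_c$ has conditional law $w_c$ for $c\ne C$. Apply Lemma~\ref{lem:hash} with $U=(X^n,L^n)$, $s=0$, $k=a$ and $\lambda=n\mu-n^{2/3}$. With \eqref{eq:hoef}, it shows that the first $a$ bits of $f(T_c)$ are at average distance $e^{-\Omega(n^{1/3})}$ from fair bits. (There is nothing to prove if $a=0$.) Given the earlier bits, each later bit equals 1 with probability exactly $\pi_{c,j}$. The protocol uses $\tilde\pi_{c,j}$, which adds at most $n^{-4}$ per bit. So the two laws of $(B_1,\dots,B_N)$ are at average distance $O(n^{-3})$. The list $\Pi$ and the sequences $\hat T_c$ are the same functions of these strings and the conditioning in both experiments.

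It remains to bound $P[\hat T_c\ne T_c]$ in the ideal experiment. Outside the event in \eqref{eq:hoef}, at most $2^{n\mu+n^{2/3}}$ sequences are as likely as $T_c$ under $w_c$. Each one other than $T_c$ has the same hash with probability $2^{-b}$. Hence the error probability is at most $e^{-\Omega(n^{1/3})}+2^{-n^{2/3}}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:ach}
For every split and every $p_X$, Protocol~\ref{prot} achieves any rate $r<\frac1NI(X;Y^+|Y^-,Z)$ with 2-privacy, and any rate $r<\frac1N\min\{I(X;Y^+|Y^-),I(X;Y^+|Z)\}$ with 1-privacy.
\end{lemma}

\begin{IEEEproof}
We make two reductions. First, in the joint law of any protocol, $M_B$ appears only in a factor that depends on $(C,M_B,Y^n,F)$. So $M_B$ is independent of $(K,Z^n)$ given $(C,Y^n,F)$, and it can be omitted from $V_B$ in \eqref{eq:c2}. Alice's randomness consists of $X^n$ and the published functions.

Second, suppose that a pair $(S,U)$ is within distance $\delta\le1/4$ of a pair in which $S$ is uniform on $\mathcal S$ and independent of $U$. By coupling and Fano's inequality,
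\[
I(S;U)\le2\delta\log|\mathcal S|+h_2(2\delta).
\]
Our secrets have $O(n)$ bits. By Lemma~\ref{lem:ideal}, it is thus enough to prove correctness, and each independence up to an exponentially small distance, in the ideal experiment. We work there from now on.

Let $O$ denote one of $(Y^-,Z)$, $Y^-$ and $Z$, and suppose that
\begin{equation}
r<\tfrac1NI(X;Y^+|O)=\tfrac1NH(Y^+|O)-\mu.
\label{eq:rate}
\end{equation}
For a given $c$, apply Lemma~\ref{lem:hash} to $T_c$ and $g_c$, with
\[
U=\big(O^n,L^n,f,(T_d,g_d)_{d\ne c}\big),\qquad G=(B_c,\Pi).
\]
Here $s=n\mu+o(n)$. Also, $-\log p(T_c|U)$ is the sum of $-\log p(Y_i^+|O_i)$ over those $i$ with $L_i=c$. This is a sum of $n$ bounded i.i.d.\ terms of mean $H(Y^+|O)/N$. Choose $\lambda/n$ strictly between $r+\mu$ and that mean. Then $g_c(T_c)$ is exponentially close to uniform and independent of $(g_c,U,G)$.

Replacing the pads one at a time, we obtain the following for any set $\mathcal I$ of indices. Under \eqref{eq:rate}, the pads with indices in $\mathcal I$ are exponentially close to jointly uniform and independent of $K$, $C$, $O^n$, $(T_d)_{d\notin\mathcal I}$ and all messages of steps 1--4. We can now check the four conditions.

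\begin{enumerate}
\item Bob's pad equals Alice's, which gives \eqref{eq:c1}.

\item Fix $C=c$ and let $\mathcal I$ contain all indices except $c$. The sequence $Y^n$ is a function of $T_c$ and $(Y_i^-)_{i\le n}$. So $O=(Y^-,Z)$ gives \eqref{eq:c2}, and $O=Y^-$ gives its 1-private form.

\item In the ideal experiment, $(K,X^n,Z^n,F)$ is generated without reference to $C$. This gives \eqref{eq:c3}.

\item Let $\mathcal I$ contain all indices and take $O=Z$. This gives \eqref{eq:c4}. In the 2-private case, \eqref{eq:rate} holds for $O=Z$ because $H(Y^+|Z)\ge H(Y^+|Y^-,Z)$.
\end{enumerate}
\end{IEEEproof}

\section{Proof of Converse}
\label{sec:conv}

\subsection{Upper bounds for every channel to Bob}

Take protocols that achieve a rate $r$ with either kind of privacy. Pass to a subsequence on which $\frac1n\sum_ip_{X_i}$ converges to some $p_X$. Since $X^n$ is a function of $V_A$ and $I(C;V_A)\to0$, Pinsker's inequality shows that the limit is unchanged by conditioning on any value of $C$. Single-letter quantities in this subsection are evaluated at this $p_X$.

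An \emph{auxiliary output} $J$ is the output of a fixed channel with input $X$, independent of $Y$ given $X$. We apply it memorylessly to $X^n$ and show the result $J^n$ to neither party. Thus $J^n$ could be drawn from $X^n$ after the protocol ends. By \eqref{eq:indep}, $Z$ is an auxiliary output.

\begin{lemma}
\label{lem:each}
For every auxiliary output $J$ and every index $c$,
\[
H(K_c|J^n,F,C=1)\le nI(X;Y|J)+o(n).
\]
\end{lemma}

\begin{IEEEproof}
First condition on $C=c$ and follow the secret key converse of~\cite{AC93}. Let $A=(K,M_A)$. At any moment, let $B$ consist of $M_B$ and Bob's outputs so far, and let $\Gamma$ consist of the auxiliary outputs and public messages so far. Initially $I(A;B|\Gamma)=0$. A public message is a function of $(A,\Gamma)$ or of $(B,\Gamma)$, so adding it to $\Gamma$ cannot increase this quantity. At the $i$th channel use, $X_i$ is a function of $(A,\Gamma)$, and so
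\begin{align*}
I(A;B,Y_i|\Gamma,J_i)&\le I(A,J_i;B|\Gamma)+I(A;Y_i|B,\Gamma,J_i)\\
&\le I(A;B|\Gamma)+H(Y_i|J_i)-H(Y_i|X_i).
\end{align*}
The function $H(Y|J)-H(Y|X)=I(X;Y|J)$ is concave and continuous in the input law. Summing over $i$, and using \eqref{eq:c1} with Fano's inequality, we get
\[
H(K_c|J^n,F,C=c)\le nI(X;Y|J)+o(n).
\]

Next, \cite[Lemma~3]{AC07} states, for our uniform $C$ and a variable $S$ with values in $\mathcal S$, that $H(S|U,C=c)$ and $H(S|U,C=1)$ differ by at most
\[
3\sqrt{N\ln2\cdot I(S,U;C)}\,\log|\mathcal S|+1.
\]
Take $S=K_c$ and $U=(J^n,F)$. Then $I(S,U;C)\le I(V_A;C)\to0$, so the difference is $o(n)$.
\end{IEEEproof}

A subscript $p$, as in $H_p(Z)$, indicates the input law. For a continuous function $\theta$ of the input law, put $\osc\theta=\max\theta-\min\theta$.

\begin{lemma}
\label{lem:upper}
Let $Q$ be the output of any channel with input $X$, independent of $(Y,Z)$ given $X$. With 2-privacy,
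\begin{equation}
r\le I(X;Y|Q,Z)+\tfrac1{N-1}I(X;Q|Y,Z).
\label{eq:u1}
\end{equation}
With 1-privacy,
\begin{align}
r&\le I(X;Y|Q)+\tfrac1{N-1}I(X;Q|Y),\label{eq:u2}\\
r&\le I(X;Y|Q,Z)+\tfrac1NI(X;Q|Z).\label{eq:u3}
\end{align}
Moreover, let $J$ be an auxiliary output, and let $\theta(p)$ differ from $H_p(J)-H_p(Z)$ by an affine function of $p$. Then, with 1-privacy,
\begin{equation}
r\le I(X;Y|J)+\tfrac1N\osc\theta.
\label{eq:u4}
\end{equation}
\end{lemma}

For $N=2$, bound \eqref{eq:u2} is that of~\cite{RP}. Bound \eqref{eq:u3} interpolates between the two bounds of~\cite{MDPD14} that involve Eve under 1-privacy, which correspond to constant $Q$ and to $Q=X$.

\begin{IEEEproof}
Condition on $C=1$ throughout. For $O$ equal to $(Y,Z)$, $Y$ or $Z$, concavity gives
\begin{align}
I(K;Q^n|O^n,F)&\le\sum_i\big[H(Q_i|O_i)-H(Q_i|X_i)\big]\nonumber\\
&\le nI(X;Q|O)+o(n).\label{eq:q}
\end{align}
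By \eqref{eq:c2},
\begin{align*}
(N-1)m-o(1)&\le H(K_2,\dots,K_N|Y^n,Z^n,F)\\
&\le I(K;Q^n|Y^n,Z^n,F)\\
&\quad+\sum_{c\ge2}H(K_c|Q^n,Z^n,F).
\end{align*}
Now \eqref{eq:q} and Lemma~\ref{lem:each} with $J=(Q,Z)$ give \eqref{eq:u1}. The same steps without $Z$ give \eqref{eq:u2}. By \eqref{eq:c4},
\begin{align*}
Nm-o(1)&\le H(K|Z^n,F)\\
&\le I(K;Q^n|Z^n,F)+\sum_cH(K_c|Q^n,Z^n,F),
\end{align*}
which gives \eqref{eq:u3} in the same way.

For \eqref{eq:u4}, put $U_i=(F,J^{i-1},Z_{i+1}^n)$. Telescoping $I(K;J^i,Z_{i+1}^n|F)$, as in~\cite{CK78}, gives
\begin{multline*}
H(K|Z^n,F)-H(K|J^n,F)\\
=\sum_i\big[I(K;J_i|U_i)-I(K;Z_i|U_i)\big].
\end{multline*}
The pair $(J_i,Z_i)$ is independent of $(K,U_i)$ given $X_i$. So the $i$th term equals
\[
\mathbb E\,\theta(p_{X_i|U_i})-\mathbb E\,\theta(p_{X_i|U_i,K})\le\osc\theta.
\]
The affine part cancels here because both posterior laws have mean $p_{X_i}$. Finally, $H(K|J^n,F)\le NnI(X;Y|J)+o(n)$ by Lemma~\ref{lem:each}, and $H(K|Z^n,F)\ge Nm-o(1)$.
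\end{IEEEproof}

\subsection{Channels with a pivot}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Achievability is Lemma~\ref{lem:ach}. For the converse, take $Q=\phi(X)$. Mark the output $Y$ with $+$ with probability $\sigma(Y)$, and with $-$ otherwise. The mark is generated from $Y$, and it is independent of $(X,Z)$. Conditioning on it and using the two properties of a pivot, we find
\begin{align}
I(X;Y|Q,Z)&=\tfrac1NI(X;Y^+|Q,Z),\label{eq:m1}\\
I(X;Q|Y,Z)&=\tfrac{N-1}NH(Q|Y^-,Z).\label{eq:m2}
\end{align}
Since $Q$ is a function of $Y^+$, and $Y^-$ is independent of $(X,Y^+,Z)$ given $Q$,
\begin{align*}
I(X;Y^+|Y^-,Z)&=H(Q|Y^-,Z)+I(X;Y^+|Q,Z),\\
I(X;Y^+|Z)&=H(Q|Z)+I(X;Y^+|Q,Z).
\end{align*}
These identities also hold without $Z$. So the right sides of \eqref{eq:u1}, \eqref{eq:u2} and \eqref{eq:u3} are, respectively, $1/N$ times
\[
I(X;Y^+|Y^-,Z),\quad I(X;Y^+|Y^-),\quad I(X;Y^+|Z).
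\]
The last two bounds hold with the same $p_X$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
(a) Let $\sigma=1-\frac{N-1}{N\epsilon(W)}$ on erasures and $\sigma=1$ elsewhere. A constant function is a pivot, and $Y^-$ is independent of $(X,Y^+,Z)$. Use \eqref{eq:m1} and $I(X;Y^+|Z)\le I(X;Y^+)$.

(b) Let $\gamma_x\ge1/N$ be the probability, under $x$, of the outputs that only $x$ can produce. Put $\sigma=1/(N\gamma_x)$ on these outputs, for each $x$, and $\sigma=0$ elsewhere. The identity is a pivot. Use \eqref{eq:m2} with and without $Z$.

(c) Put $p_0=1$ and $p_{q+1}=0$, and choose $d$ with $p_{d+1}\le1/N\le p_d$. Let $\sigma=1$ when $D>d$ and $\sigma=0$ when $D<d$. When $D=d$, let $\sigma$ be the constant that makes its mean $1/N$. The first $d$ layers form a pivot. Layer $j$ appears in $Y^+$ with probability $Nv_j$, and it appears in $Y^+$ but not in $Y^-$ with probability $Nu_j$. The chain rule gives the formulas.
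\end{IEEEproof}

\subsection{Necessity of the erasure condition}

We now build an eavesdropper for which \eqref{eq:u4} is smaller than $C_{SK}$. The first lemma below fixes the optimal input law. The second lets us give $\theta$ almost any shape. They are proved in Appendices~\ref{app:unique} and~\ref{app:dense}. The outputs $Z_0,Z_1,Z_2$ are independent of $Y$ given $X$.

\begin{lemma}
\label{lem:unique}
Let $\mathcal A\subseteq\mathcal X$ contain exactly one input for each distinct row $W(\cdot|x)$, and suppose $|\mathcal A|\ge2$. There is a channel from $X$ to $Z_0$ such that the uniform law on $\mathcal A$ is the unique maximizer of $I_p(X;Y|Z_0)$.
\end{lemma}

\begin{lemma}
\label{lem:dense}
Let $\beta$ be a continuous function of the input law, and let $\eta>0$. There are channels from $X$ to $Z_1$ and to $Z_2$, an affine function $\ell$ and a number $\tau>0$ such that
\[
\theta(p)=H_p(Z_1)-H_p(Z_2)+\ell(p)
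\]
satisfies $|\theta(p)-\tau\beta(p)|\le\tau\eta$ for all $p$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iff}]
Corollary~\ref{cor}(a) shows that (i) implies (ii). Bound \eqref{eq:u3} with constant $Q$ gives $C_{2P}\le C_{1P}\le C_{SK}$, so (ii) implies (iii). Now suppose that $1-\epsilon(W)>1/N$. We show that (iii) fails.

The rows of $W$ are not all equal, so Lemma~\ref{lem:unique} gives $Z_0$ and a unique maximizer $p^*$. Under the input law $p^*$, the posterior $p_{X|Y=y}$ equals $p^*$ exactly when $W(y|\cdot)$ is constant on $\mathcal A$, that is, when $y$ is an erasure. Choose a continuous $\beta$ with values in $[0,1]$ that equals 1 at $p^*$ and 0 at the finitely many other posteriors. Choose $\eta>0$ with
\[
1-\epsilon(W)-2\eta>(1+2\eta)/N,
\]
and take $Z_1,Z_2,\theta,\tau$ from Lemma~\ref{lem:dense}. Define the continuous function
\begin{align*}
\Delta(p)&=I_p(X;Y|Z_2)-I_p(X;Y|Z_1)\\
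&=I_p(Y;Z_1)-I_p(Y;Z_2)\\
&=\theta(p)-\mathbb E\,\theta(p_{X|Y}).
\end{align*}
We have $\Delta(p^*)\ge\tau(1-\epsilon(W)-2\eta)$ and $\osc\theta\le\tau(1+2\eta)$. Hence $\Delta>\frac1N\osc\theta$ on an open neighbourhood $\mathcal U$ of $p^*$.

Let Eve's output $Z$ be $(0,Z_0)$ with probability $1-t$, and $(1,Z_2)$ with probability $t$. Define $J$ in the same way, with $Z_1$ in place of $Z_2$. Then
\[
I_p(X;Y|Z)=(1-t)I_p(X;Y|Z_0)+tI_p(X;Y|Z_2).
\]
By compactness, we can fix $t>0$ so small that all maximizers of this function lie in $\mathcal U$.

The function $H_p(J)-H_p(Z)$ differs from $t\theta$ by an affine function, and $I_p(X;Y|J)=I_p(X;Y|Z)-t\Delta(p)$. Combining \eqref{eq:u4} with \eqref{eq:u3} for constant $Q$, we get
\[
C_{1P}\le\max_p\Big\{I_p(X;Y|Z)-t\big[\Delta(p)-\tfrac1N\osc\theta\big]_+\Big\},
\]
where $[\,\cdot\,]_+$ is the positive part. Inside $\mathcal U$, the subtracted term is positive. Outside $\mathcal U$, the first term is below $C_{SK}$. The expression is continuous on the compact set of input laws, so its maximum is strictly below $C_{SK}$.
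\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:hash}}
\label{app:hash}

The part of the joint law on which $p(t|u)>2^{-\lambda}$ contributes at most its mass to the distance. Let $p'(t,u,\gamma)$ be the remaining part, where $\gamma$ is the value of $G$. For fixed $(u,\gamma)$, the Cauchy--Schwarz inequality and the independence of the values of $g$ give
\begin{multline*}
\mathbb E_g\sum_{v\in\{0,1\}^k}\Big|\sum_tp'(t,u,\gamma)\big(\mathbf 1[g(t)=v]-2^{-k}\big)\Big|\\
\le\Big(2^k\sum_tp'(t,u,\gamma)^2\Big)^{1/2}
\le\big(2^{k-\lambda}p(u)p(u,\gamma)\big)^{1/2}.
\end{multline*}
By Cauchy--Schwarz again, the sum over $\gamma$ is at most $2^{(k+s-\lambda)/2}p(u)$. Summing over $u$ finishes the proof.

\section{Proof of Lemma~\ref{lem:unique}}
\label{app:unique}

Consider a pair of distinct inputs $x,x'\in\mathcal A$. Let $\iota(\lambda)$ be the mutual information across $W$ when they have probabilities $\lambda$ and $1-\lambda$. Their rows differ, so $0<\iota(\lambda)\le h_2(\lambda)$ on $(0,1)$. Thus $\iota(\lambda)/\sqrt{\lambda(1-\lambda)}$ tends to zero at both ends, and it attains its maximum at some $\lambda_0\in(0,1)$.

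Give $Z_0$ one output symbol for each unordered pair. This symbol has probability $\rho\lambda_0/\iota(\lambda_0)$ under $x$, probability $\rho(1-\lambda_0)/\iota(\lambda_0)$ under $x'$, and probability zero under other inputs. Here $\rho>0$ is common to all pairs, and small enough that these probabilities sum to at most 1 under every input. With the remaining probability, $Z_0$ reveals $X$.

Under an input law $p$, put
\[
u=\frac{\rho\lambda_0\,p(x)}{\iota(\lambda_0)},\qquad
v=\frac{\rho(1-\lambda_0)\,p(x')}{\iota(\lambda_0)}.
\]
The contribution of this pair's symbol to $I_p(X;Y|Z_0)$ is zero if $u+v=0$, and otherwise it is
\[
(u+v)\,\iota\Big(\frac u{u+v}\Big)\le\frac{\iota(\lambda_0)\sqrt{uv}}{\sqrt{\lambda_0(1-\lambda_0)}}=\rho\sqrt{p(x)p(x')},
\]
with equality if $p(x)=p(x')$. The revealing symbols contribute nothing. Hence
\[
I_p(X;Y|Z_0)\le\rho\sum_{\{x,x'\}}\sqrt{p(x)p(x')}\le\frac{\rho(|\mathcal A|-1)}2.
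\]
By the inequality of arithmetic and geometric means, the second bound is tight only for the uniform law on $\mathcal A$. For that law the first bound is tight too.

\section{Proof of Lemma~\ref{lem:dense}}
\label{app:dense}

Write $\langle v,p\rangle=\sum_xv(x)p(x)$. Let $\mathcal F$ be the linear span of the affine functions and the functions $p\mapsto h_2(\langle v,p\rangle)$ with $v\in[0,1]^{\mathcal X}$. We first show that $\mathcal F$ is uniformly dense in the continuous functions on the simplex.

Let a finite signed measure $\nu$ annihilate $\mathcal F$. For any $u\in\mathbb R^{\mathcal X}$ and all small $|t|$,
\[
\int h_2\big(\tfrac13+t\langle u,p\rangle\big)\,d\nu(p)=0.
\]
For $k\ge2$, the derivative
\[
h_2^{(k)}(s)=-\frac{(k-2)!}{\ln2}\big[(-1)^ks^{1-k}+(1-s)^{1-k}\big]
\]
is nonzero at $s=1/3$. Differentiating $k$ times at $t=0$ therefore gives $\int\langle u,p\rangle^k\,d\nu=0$. The same holds for $k=0,1$, because $\mathcal F$ contains the affine functions. Powers of linear forms span the polynomials, so $\nu=0$ by the Weierstrass theorem. Density follows from the Hahn--Banach and Riesz theorems.

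Choose a finite combination $\ell_0(p)+\sum_k\alpha_kh_2(\langle v_k,p\rangle)$, with $\ell_0$ affine, that is within $\eta$ of $\beta$. Choose $\tau>0$ with $\tau\sum_k|\alpha_k|\le1$. On input $x$, the channel to $Z_1$ selects each index $k$ having $\alpha_k>0$ with probability $\tau\alpha_k$, and outputs $k$ together with a Bernoulli($v_k(x)$) bit. With the remaining probability it outputs a blank. The channel to $Z_2$ does the same for the indices having $\alpha_k<0$, with probabilities $\tau|\alpha_k|$. Then
\[
H_p(Z_1)-H_p(Z_2)=\kappa+\tau\sum_k\alpha_kh_2(\langle v_k,p\rangle)
\]
for a constant $\kappa$. Taking $\ell=\tau\ell_0-\kappa$ proves the lemma.

\end{document}
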